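# An Exponential Barrier to Simplifying Causal Effect Formulas by d-Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

The formulas that the ID algorithm returns for causal effects are often long. They are shortened in practice by procedures that combine probability calculus with d-separation. We show that every such procedure can miss the shortest formula by an exponential factor.

We construct graphs with $n=2k+1$ vertices and maximum degree four in which an effect has a formula with $n-1$ terms, while everything derivable from the output of ID by d-separation has at least $2^{k-2}$ terms. Neither another topological ordering nor a latent projection helps. If the procedure may also use every identity of the causal model between marginals of at most $m<n$ variables, the best attainable length is $2^{(n-m)/2}$ up to a factor $O(n)$. The long formulas amplify errors in the input distribution exponentially, and the short one at most linearly.

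## 1. Introduction

A simplification procedure can only be as good as the identities it is allowed to use. When it stops, a shorter formula may still exist, equal to the given one for a reason that the procedure cannot see. It is natural to ask how much can be lost in this way.

We study this question for causal effects in graphs with hidden variables. The ID algorithm (Shpitser and Pearl, 2006) expresses every identifiable effect through the observed distribution. Tikka and Karvanen (2017) shorten its output by joining terms, inserting missing terms, carrying out sums and cancelling factors. Each step is justified by probability calculus or by a d-separation among the observed variables. They do not claim optimality, but state that a much simpler expression is found in nearly all cases where one exists. Their discussion mentions do-calculus and latent projections as further tools.

Section 2 describes simplification procedures by the identities they may use, with no restriction on running time or on intermediate expressions. Section 3 gives the exponential separation and determines how it shrinks when identities beyond d-separation are admitted. Section 4 shows that it survives three further extensions. Section 5 presents the distributions behind the lower bounds, with a numerical example on missing data.

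As a motivating example, consider the graph formed by the two paths
$$A_1\to B_1\to A_2\to B_2\to A_3\to B_3\to Y,$$
$$B_2\leftrightarrow A_1\leftrightarrow B_3\leftrightarrow A_2\leftrightarrow Y\leftrightarrow A_3 .$$
With the help of d-separation, the output of ID for the effect of $B_3$ on $Y$ can be written as
$$\sum_{a_1,a_2,a_3}\frac{P(a_1,b_1,a_2,b_2,a_3,b_3,y)}{q_1(a_1)q_2(a_2)q_3(a_3)},$$
where $q_1(a_1)=P(b_1|a_1)$, $q_2(a_2)=\sum_{a_1}P(b_2|a_1,a_2)P(a_1)$ and
$$q_3(a_3)=\sum_{a_1,a_2}\frac{P(b_3|a_1,b_1,a_2,b_2,a_3)P(a_1,b_1,a_2,b_2)}{q_1(a_1)q_2(a_2)} .$$
The last weight contains the earlier ones, and on longer paths this nesting doubles the length at every step. Yet every causal model for the graph satisfies
$$q_3(a_3)=\sum_{b_2'}P(b_3|a_3,b_2')P(b_2'), \tag{1}$$
which removes the nesting. Identity (1) does not follow from the d-separations. We will show that no amount of rewriting by d-separation can make up for identities of this kind.

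Equalities such as (1) are known as Verma constraints (Robins, 1986; Verma and Pearl, 1990; Richardson et al., 2023). Shpitser et al. (2011) use them in numerical evaluation. On the symbolic side, Tikka and Karvanen (2018) prune unnecessary variables, and Lodato et al. (2026a) give a faster simplification procedure that is complete for single eliminations by joins and insertions. Lodato et al. (2026b) describe how nested quotients arise in ID. Identifying each inverse weight by its own derivation, as our short formula does, is familiar from missing data problems (Bhattacharya et al., 2019).

Our lower bounds use numerical sensitivity. Schulman and Srivastava (2016) showed that causal identification can have condition number $\exp(\Omega(n^{0.49}))$, and Gordon et al. (2021) showed that equivalent expressions can differ greatly in their conditioning. Here the effect itself must be well conditioned, and the output of ID must be ill conditioned along a perturbation that preserves every identity available to the procedure. We know of no earlier exponential lower bound on the loss from simplifying by d-separation.

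## 2. Expressions and Equivalence

Observed variables have finitely many states, and their distributions are strictly positive. A causal model for a graph $G$ has an independent latent variable for each bidirected edge. Each observed variable is generated from its observed parents, its latent parents and independent noise.

A distribution of the observed variables is *causal* if it arises from such a model. It is *Markov* if it satisfies the conditional independences given by d-separation among the observed variables. Every causal distribution is Markov.

**Definition 1 (Expression)** *A term is a probability $P(\mathbf a|\mathbf c)$, where $\mathbf a$ and $\mathbf c$ are values of disjoint sets of observed variables. An expression is built from terms and positive constants by multiplication, division, addition and summation over the values of a variable. Its length is the number of occurrences of terms in it.*

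Summation indices may be renamed, and a term under a summation sign is counted once. For example, the right-hand side of (1) has length two. The definition includes the expressions and quotients of Tikka and Karvanen (2017), nested to any depth and without topological consistency.

**Definition 2 (Order of equivalence)** *A distribution $P$ is admissible of order $m$ if it is Markov and some causal distribution has the same marginal as $P$ on every set of at most $m$ variables. Two expressions are equivalent at order $m$ if their values agree on all such $P$.*

At order $0$ only the Markov property is required. The procedures of Tikka and Karvanen (2017) and Lodato et al. (2026a) therefore return an expression that is equivalent to their input at order $0$. At order $m$, a procedure may also use any identity that holds for all causal distributions and whose terms each contain at most $m$ variables. It does not matter how the identity was derived.

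We relate length to sensitivity by the standard error bound for arithmetic without subtraction.

**Lemma 3 (Propagation of errors)** *Let $P_t=(1+ts)P_0$ be distributions, where $s$ is a function with $|s|\le1$ and $|t|<1$. Put $\beta=(1+|t|)/(1-|t|)$. Every expression $E$ of length $L$ satisfies*
$$\beta^{-L}\le \frac{E(P_t)}{E(P_0)}\le\beta^{L},\qquad\text{and hence}\qquad \Big|\frac{d}{dt}\log E(P_t)\Big|_{t=0}\le 2L .$$

**Proof** The probability of any event changes by a factor between $1-|t|$ and $1+|t|$, which gives the claim for a term. In a product or quotient the exponents add. In a sum of positive quantities, the largest exponent of a summand suffices. ∎

## 3. Limits of Simplification

We extend the graph of the introduction to arbitrary length.

**Definition 4 (The graph $G_k$)** *The directed edges of $G_k$ form the path*
$$A_1\to B_1\to A_2\to B_2\to\cdots\to A_k\to B_k\to B_{k+1}.$$
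*Its bidirected edges are $A_j\leftrightarrow B_{j+1}$ for $j\le k$ and $A_j\leftrightarrow B_{j+2}$ for $j\le k-1$. The treatment is $X=B_k$ and the outcome is $Y=B_{k+1}$.*

The bidirected edges form a path through all vertices except $B_1$. The graph has maximum degree at most four and only one topological ordering. Deleting $A_1$ and $B_1$ leaves a copy of $G_{k-1}$. In all results below, $k\ge2$.

Let $\mathbf V_i$ be the set of vertices after $B_i$. Appendix A shows that ID computes the effect of $X$ on $Y$ by $k$ successive adjustments,
$$P^{(0)}=P,\qquad P^{(i)}(\mathbf v_i)=\sum_{a_i}P^{(i-1)}(a_i)\,P^{(i-1)}(\mathbf v_i|a_i,b_i), \tag{2}$$
and returns $F_k(P)=P^{(k)}(y)$. The values $b_1,\dots,b_{k-1}$ remain free. The same effect also has an expression of linear length, as proved in Appendix B.

**Theorem 5 (Short expression)** *For every causal distribution for $G_k$,*
$$P(y|do(b_k))=F_k(P)=\sum_{a_1,\dots,a_k}\frac{P(a_1,b_1,\dots,a_k,b_k,y)}{P(b_1|a_1)\prod_{i=2}^k\sum_{b'_{i-1}}P(b_i|a_i,b'_{i-1})P(b'_{i-1})}. \tag{3}$$
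*With the product written out, this expression has length $2k$.*

Our main result describes how close a simplification procedure can come to (3).

**Theorem 6 (Length)** *Let $0\le r\le k$, and let $L_r$ be the least length of an expression equivalent to $F_k$ at order $2r$. Then*
$$2^{k-r-2}\le L_r\le(2r+2)\,2^{k-r}.$$
*The lower bound already holds for binary variables. The upper bound holds for all finite state spaces.*

For $r=0$, the best possible simplification by d-separation has $\Theta(2^k)$ terms, although $2k$ terms suffice. To reach polynomial length, a procedure needs identities beyond d-separation with a term that contains all but $O(\log k)$ of the variables. The gap is as large as possible apart from the base of the exponent: on any graph with $n$ vertices, probability calculus alone brings the output of ID to length at most $n3^n$ (Appendix A).

The lower bound follows from the next result. Both theorems are proved in Appendix D.

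**Theorem 7 (Sensitivity)** *Let $0\le r\le k-2$ and $\gamma<2^{k-r-1}$. There are a causal distribution $P_0$ of binary variables and a function $s$ with $|s|\le1$ such that $P_t=(1+ts)P_0$ is admissible of order $2r$ for $|t|<1$, and*
$$\Big|\frac{d}{dt}\log F_k(P_t)\Big|_{t=0}>\gamma\qquad\text{at } b_1=\dots=b_k=y=1 .$$

Theorem 7 does not depend on the notation used for formulas. Any function that agrees with $F_k$ on the admissible distributions has the same derivative, even if it is computed with subtraction or with stored intermediate results. For expression (3), Lemma 3 bounds the corresponding derivative by $4k$.

## 4. Stronger Procedures

We consider three ways of using more information about the problem. The first, discussed by Tikka and Karvanen (2017, 2018), is to make some variables latent and identify the effect in the projected graph.

**Proposition 8 (Latent projections)** *The effect of $X$ on $Y$ is not identifiable in any latent projection of $G_k$ onto a proper subset of the vertices containing $X$ and $Y$.*

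**Proof** Hiding further variables cannot restore identifiability, so suppose that only one member of a pair $\{A_j,B_j\}$ is hidden. Let $\mathbf H$ consist of the other member together with $\mathbf V_j$. In the projection, the vertices of $\mathbf H$ form a directed path that contains $X$ and ends in $Y$.

They are also connected by bidirected edges within $\mathbf H$. Indeed, $\{A_j\}\cup\mathbf V_j$ is so connected in $G_k$, and $B_j$ inherits the bidirected edges of $A_j$ when $A_j$ is hidden. Thus $\mathbf H$ and $\{Y\}$ form a hedge, which excludes identifiability (Shpitser and Pearl, 2006). ∎

The second way is to apply d-separation inside the recursion of ID, to the current distribution and the current graph. The third is to use the fact that the effect does not depend on $b_1,\dots,b_{k-1}$. These values of the trapdoor variables (Helske et al., 2021) could then be averaged out with arbitrary weights. Both ways supply Verma constraints of high order. The length remains exponential even when they are combined with the identities of Section 3.

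**Theorem 9** *Let $0\le r\le k$. Suppose that, for all finite state spaces, an expression agrees with $F_k$ on every distribution $P$ such that*

1. *$P$ is admissible of order $2r$,*
2. *$P^{(i)}$ is Markov for $G_{k-i}$, for all $i$ and all $b_1,\dots,b_i$,*
3. *$F_k(P)$ does not depend on $b_1,\dots,b_{k-1}$.*

*Then its length is at least $2^{\lfloor (k-r)/2\rfloor-2}$.*

The proof is in Appendix E. The theorem also covers variants of ID that minimize the conditioning sets of the terms of $P^{(i)}$ during the recursion, because under condition 2 their output has the value $F_k(P)$.

## 5. Examples

All our lower bounds start from one model for $G_\ell$, where $\ell\ge2$. The variables $A_j$ take values $\pm1$, and the variables $B_j$ take values $0$ and $1$. Fix $0<\rho<1$ and put
$$\lambda=\rho^2,\qquad \kappa=\frac{1-\rho}{8},\qquad g(w)=\frac{1-\rho w}{1+\rho w}.$$

Let $U_j$ and $W_j$, $j\le\ell$, be independent signs with $\mathbb EU_j=0$ and $\mathbb EW_j=\rho$. The variable $U_j$ belongs to the edge $A_j\leftrightarrow B_{j+1}$ and $W_j$ to the edge $A_j\leftrightarrow B_{j+2}$, except that $W_\ell$ is private noise. Set $A_j=U_jW_j$ and let $B_1$ be a fair coin. For $2\le i\le\ell+1$, let $B_i=1$ with probability
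$$\kappa\,(1+\rho A_iU_{i-1})\,g(W_{i-2}).$$
Here $A_{\ell+1}=1$, and the last factor is omitted for $i=2$. These probabilities lie in $(0,\frac12]$. Call the resulting causal distribution $Q_0$.

We now perturb a single conditional probability table. Let
$$p=Q_0(B_2=1|a_1,b_1,a_2)=\kappa(1+\lambda a_1a_2)\le\tfrac14,$$
and define
$$Q_t=(1+ts)Q_0,\qquad s=\begin{cases}a_1,& b_2=1,\\ -a_1p/(1-p),& b_2=0.\end{cases} \tag{4}$$
This replaces $p$ by $(1+ta_1)p$ and leaves the other factors of the chain rule unchanged. The output of ID can be computed exactly, as shown in Appendix C.

**Lemma 10** *The distribution $Q_t$ is Markov for $|t|<1$. Put $x_1=t$, $h_1=1$ and*
$$x_{i+1}=\frac{-2\lambda x_i}{1+\lambda^2x_i^2},\qquad h_{i+1}=\frac{1+\lambda^2x_i^2}{1-\lambda^2x_i^2}.$$
*At $b_1=\dots=b_\ell=y=1$ we have $F_\ell(Q_t)=\kappa h_\ell(1+\lambda x_\ell)$. In particular,*
$$\frac{d}{dt}\log F_\ell(Q_t)\Big|_{t=0}=\lambda(-2\lambda)^{\ell-1}.$$

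For a numerical example, take $\rho=0.9$ and $\ell=21$, so that there are 43 binary variables. The true effect is $\kappa=0.0125$. Suppose that a record is complete with probability $(1+ts)/(1+t)$, where $t=0.001$. Less than 0.2% of any cell is lost, and the complete records have distribution $Q_t$.

Lemma 10 gives $x_{21}\approx0.972$ and $h_{21}\approx4.25$. The output of ID is therefore about $0.095$, or 7.6 times the true effect. Every simplification by d-separation returns this same value and has at least $2^{19}=524{,}288$ terms. Expression (3) has 42 terms, and by Lemma 3 its error is below 9%.

The same distributions, with $\ell=3$, show that (1) does not follow from d-separation. By Appendix C, its left-hand side has logarithmic derivative $-2\lambda^2a_3\approx-1.31a_3$ at $t=0$. Its right-hand side equals $Q_t(B_3=1|a_3)$ and has logarithmic derivative $\mathbb E(s|B_3=1,a_3)$. This is at most $4\kappa=0.05$ in absolute value, since $Q_0(B_2=1|B_3=1,a_3)=\kappa$, and $|s|\le3\kappa$ when $B_2=0$.

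## 6. Discussion

We have shown that simplifying the output of ID by d-separation can lose an exponential factor in both length and sensitivity. The loss comes from the identities available, so a better search for joins, insertions or cancellations cannot remove it. On $G_k$, admitting identities with two more variables per term gains about a factor of two, over the whole range from exponential to linear length.

The length bounds count repeated subexpressions and exclude subtraction. If intermediate results may be named, (2) is already a short description of $F_k$, although Theorem 7 still applies to it. We have not determined the best exponent in Theorem 9.

The results concern the rewriting of the output of ID, and they leave room for different identification algorithms. ID obtains each weight from the distribution of the current recursion stage, whereas (3) identifies each weight afresh from the observed distribution. It would be useful to know on which graphs an algorithm that compares these two options comes close to the shortest expression.

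## Appendix A. The Output of the ID Algorithm

Line numbers refer to ID as reproduced by Tikka and Karvanen (2017, Appendix A).

**Derivation of (2).** Line 3 adds all remaining variables other than $Y$ to the intervention set. The C-component of $Y$ contains every vertex except $B_1$, so line 7 replaces $P$ by $P(a_1)P(\mathbf v_1|a_1,b_1)$ and deletes $B_1$. Now $A_1$ is not an ancestor of $Y$, and line 2 sums it out. What remains is $P^{(1)}$ on $G_{k-1}$. After $k$ such rounds, line 1 returns $P^{(k)}(y)$.

Define the weights $q_i(a_i)=P^{(i-1)}(b_i|a_i)$, and write $a_{\le i}=(a_1,\dots,a_i)$. The summand in (2) is $P^{(i-1)}(a_i,b_i,\mathbf v_i)/q_i(a_i)$. By induction, every $P$ satisfies
$$P^{(i)}(\mathbf v_i)=\sum_{a_{\le i}}\frac{P(a_{\le i},b_{\le i},\mathbf v_i)}{q_1(a_1)\cdots q_i(a_i)}. \tag{5}$$

**The Markov distributions.** We use the ordered local Markov property of Richardson (2003). A distribution is Markov if and only if, in every ancestral set, the last vertex is independent of the remaining vertices given its blanket. The blanket consists of the other members of its C-component in that set and the parents of this C-component.

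The ancestral sets of $G_k$ are the initial segments of the directed path. The blanket of $A_i$ is $\{B_{i-1}\}$ for $i\ge 2$, and that of $B_2$ is $\{A_1,A_2\}$. The blanket of every other vertex consists of all its predecessors. Hence $P$ is Markov if and only if
$$P(a_i|a_{<i},b_{<i})=P(a_i|b_{i-1})\ \ (2\le i\le k)\qquad\text{and}\qquad B_2\perp\!\!\!\perp B_1\mid A_1,A_2. \tag{6}$$
The graphs $G_1$ and $G_0$ have no d-separations.

Let $P$ be Markov. Since $P^{(i-1)}$ has total mass one, (5) and (6) give
$$P^{(i-1)}(a_i)=P(a_i|b_{i-1}),\qquad q_i(a_i)=\frac1{P(a_i|b_{i-1})}\sum_{a_{<i}}\frac{P(a_{\le i},b_{\le i})}{q_1(a_1)\cdots q_{i-1}(a_{i-1})}, \tag{7}$$
where $P(a_1|b_0)$ means $P(a_1)$. If $A_{k+1}$ is read as the constant $1$, then (7) also holds for $i=k+1$, and $F_k=q_{k+1}(1)$.

**A general upper bound.** Consider any graph with $n$ vertices, and start from the joint distribution as a single term. Lines 1 to 3 do not increase the length. Suppose that line 6 or 7 discards $j$ vertices. The new product equals the current distribution divided by $j$ of its conditionals, each a quotient of two of its marginals. The length thus grows by a factor of at most $1+2j\le3^j$. Line 4 creates at most $n$ calls and does not split them again. The total length is at most $n3^n$.

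## Appendix B. Proof of Theorem 5

The only parent of $B_1$, observed or latent, is $A_1$. Hence $P^{(1)}$ is the distribution of $\mathbf V_1$ under $do(b_1)$. After this intervention $A_1$ has no influence on $\mathbf V_1$, and each latent parent of $A_1$ has a single child in $\mathbf V_1$. Thus $P^{(1)}$ is causal for $G_{k-1}$. By induction, $P^{(i)}$ is the distribution of $\mathbf V_i$ under $do(b_{\le i})$. The only observed parent of $Y$ is $B_k$, so $F_k(P)=P(y|do(b_k))$.

Fix $2\le i\le k$ and let $\mathbf U$ be the latent parents of $B_i$. The latent parents and the noise of $A_i$ are jointly independent of $(B_{i-1},\mathbf U)$. Therefore $A_i$ is independent of $\mathbf U$ under $do(b_{<i})$, and $A_i\perp\!\!\!\perp\mathbf U\mid B_{i-1}$ without intervention. These two facts give
$$\begin{aligned}
q_i(a_i)&=\sum_{\mathbf u}P(b_i|a_i,\mathbf u)P(\mathbf u)\\
&=\sum_{b'_{i-1}}\sum_{\mathbf u}P(b_i|a_i,\mathbf u)P(\mathbf u|a_i,b'_{i-1})P(b'_{i-1})\\
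&=\sum_{b'_{i-1}}P(b_i|a_i,b'_{i-1})P(b'_{i-1}).
\end{aligned}\tag{8}$$
Substituting (8) and $q_1(a_1)=P(b_1|a_1)$ into (5) proves (3). ∎

## Appendix C. Proof of Lemma 10

Call a distribution *balanced* if each $A_i$ is uniform given its predecessors and $B_1$ is uniform given all other variables. Balanced distributions are Markov by (6). The conditions are linear, so every strictly positive affine combination of balanced distributions is balanced. The distribution $Q_0$ is balanced by construction, and the perturbation (4) preserves this property.

Set all $b_i$ equal to $1$. We have $\mathbb Eg(W_j)=1$ and $\mathbb E[W_jg(W_j)]=-\rho$. The indicator of $A_j=a_j$ is $I_j=(1+a_jU_jW_j)/2$, so
$$\mathbb E[I_j(1+\rho a_{j+1}U_j)]=\frac{1+\lambda a_ja_{j+1}}2,\qquad \mathbb E[I_j(1+\rho a_{j+1}U_j)g(W_j)]=\frac{1-\lambda a_ja_{j+1}}2 .$$
The probability $Q_0(a_{\le i},b_{\le i})$ factorizes over the independent pairs $(U_j,W_j)$. The factor $g(W_j)$ occurs exactly for $j\le i-2$. Thus, for $2\le i\le\ell+1$,
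$$Q_t(a_{\le i},b_{\le i})=\frac{\alpha_i\kappa^{i-1}}2\,(1+ta_1)\,\frac{1+\lambda a_{i-1}a_i}2\prod_{j=1}^{i-2}\frac{1-\lambda a_ja_{j+1}}2, \tag{9}$$
where $\alpha_i=Q_t(a_i|b_{i-1})$ equals $\frac12$ for $i\le\ell$ and $1$ for $i=\ell+1$.

Define $M_1(a)=1+ta$ and, for $i<\ell$,
$$M_{i+1}(a)=\frac{\kappa}{q_{i+1}(a)}\sum_{a_i}M_i(a_i)\frac{1-\lambda a_ia}2 .$$
Since $q_1=\frac12$, inserting (9) into (7) gives, for $i\le\ell$,
$$q_{i+1}(a)=\kappa\sum_{a_i}M_i(a_i)\frac{1+\lambda a_ia}2 .$$
Suppose that $M_i(a)=h_i(1+x_ia)$, as is true for $i=1$. Then $q_{i+1}(a)=\kappa h_i(1+\lambda x_ia)$ and, because $a^2=1$,
$$M_{i+1}(a)=\frac{1-\lambda x_ia}{1+\lambda x_ia}=\frac{1+\lambda^2x_i^2-2\lambda x_ia}{1-\lambda^2x_i^2}=h_{i+1}(1+x_{i+1}a).$$
By induction, $F_\ell(Q_t)=q_{\ell+1}(1)=\kappa h_\ell(1+\lambda x_\ell)$. The derivative follows from $x_\ell=(-2\lambda)^{\ell-1}t+O(t^3)$ and $h_\ell=1+O(t^2)$. ∎

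## Appendix D. Proofs of Theorems 6 and 7

We use the first $r$ pairs $(A_j,B_j)$ to hide a perturbation from all small marginals, while the adjustments (2) still recover it.

**Lemma 11** *Let $k-r\ge2$, and let $Q^\circ$ and $Q$ be balanced distributions for $G_{k-r}$, with $Q^\circ$ causal. Let $\pi(a,b)$ be a positive distribution and $D(a,b)$ a table with zero row and column sums. Suppose that*
$$c=\sum_a\frac{D(a,b)}{\pi(b|a)}$$
*has the same value in $[0,1]$ for $b=b_1,\dots,b_r$, and that*
$$P=\pi^{\otimes r}\otimes Q^\circ+D^{\otimes r}\otimes(Q-Q^\circ) \tag{10}$$
*is positive. Then $P$ is admissible of order $2r$ for $G_k$, the distributions $P^{(0)},\dots,P^{(r)}$ are Markov for their graphs, and $P^{(r)}=Q^\circ+c^r(Q-Q^\circ)$.*

**Proof** The case $r=0$ is immediate, so let $r\ge1$. The first $r$ pairs have distribution $\pi^{\otimes r}$. Given their values, the distribution of $\mathbf V_r$ is an affine combination of $Q^\circ$ and $Q$, and so is balanced. Hence each $A_i$ is independent of its predecessors, and the distribution of $B_2$ given its predecessors depends at most on $A_2$. By (6), $P$ is Markov.

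A set of at most $2r$ variables omits either one of the first $2r$ variables or all of $\mathbf V_r$. In both cases the second summand of (10) vanishes on marginalization. The first summand is causal for $G_k$, so $P$ is admissible of order $2r$.

The first adjustment divides by $\pi(b_1|a_1)$ and sums over $a_1$. The result has the form (10), with $r-1$ in place of $r$ and $Q^\circ+c(Q-Q^\circ)$ in place of $Q$. Induction completes the proof. ∎

**Proof of Theorem 7** Take $\ell=k-r$, $Q^\circ=Q_0$ and $Q=Q_t$. For $0<\varepsilon<\frac12$, define $\pi$ by
$$\pi(A=-1)=\varepsilon,\qquad \pi(B=1|A=1)=\varepsilon^2,\qquad \pi(B=1|A=-1)=\tfrac12 .$$
Its smallest cell is $\delta=\pi(1,1)=(1-\varepsilon)\varepsilon^2$. Put $D(a,b)=\delta a(2b-1)$. This table has zero row and column sums and satisfies $|D|\le\pi$. At $b=1$ it gives $c=(1-\varepsilon)(1-2\varepsilon^2)$.

Equation (10) now defines distributions $P_t=(1+t\tilde s)P_0$, where $P_0$ is causal and
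$$\tilde s=s\prod_{j\le r}\frac{D(a_j,b_j)}{\pi(a_j,b_j)}$$
satisfies $|\tilde s|\le1$. By Lemma 11, they are admissible of order $2r$ and $F_k(P_t)=F_\ell(Q_{c^rt})$. By Lemma 10, the logarithmic derivative at $t=0$ has absolute value $c^r\lambda(2\lambda)^{k-r-1}$. This exceeds $\gamma$ when $\varepsilon$ is close to $0$ and $\rho$ is close to $1$. ∎

**Proof of Theorem 6** For $r\le k-2$, Theorem 7 and Lemma 3 give $2L_r>\gamma$ for every $\gamma<2^{k-r-1}$. This is the lower bound. For larger $r$ it holds because $F_k$ is not constant.

For the upper bound, let $P$ be admissible of order $2r$. For $2\le i\le r$, the first and last members of (8) depend only on the marginal of the first $2r$ variables. That marginal agrees with a causal distribution, so they are equal. By (5), $P^{(r)}$ therefore has an expression of length at most $2r+1$. For $i>r$, equations (2) and (7) give
$$P^{(i)}(\mathbf v_i)=\sum_{a_i}P(a_i|b_{i-1})\frac{P^{(i-1)}(a_i,b_i,\mathbf v_i)}{\sum_{\mathbf v_i'}P^{(i-1)}(a_i,b_i,\mathbf v_i')}.$$
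Each of these $k-r$ steps turns length $L$ into $2L+1$. The final length is at most $(2r+2)2^{k-r}-1$. ∎

## Appendix E. Proof of Theorem 9

Put $\ell=\lfloor(k-r)/2\rfloor$. The bound is trivial for $\ell<2$. Otherwise we modify the distributions $Q_t$ for $G_\ell$ in three steps. Logarithmic derivatives are taken at $t=0$, with all $b_i$ and $y$ equal to $1$.

**Step 1: symmetry.** Fix $0<\eta<1$. For $3\le i\le\ell+1$, change the conditional probability of $B_i=1$ to $\eta$ after every history in which one of $B_2,\dots,B_{i-1}$ is $0$. Then draw independent fair bits $S_2,\dots,S_\ell$. For $2\le i\le\ell$, record $(A_i,S_i)$ in place of $A_i$, and $B_i\oplus S_i$ in place of $B_i$.

The resulting distributions are balanced and have the form $Q'_t=(1+ts')Q'_0$ with $|s'|\le1$. They are invariant under flipping $B_1$, and under flipping $S_i$ together with the recorded $B_i$.

Consider the weights $q_i'$ given by (7) at $\eta=0$. If the recorded $B_{\le i}$ all equal $1$, a cell with $S_i=0$ has positive probability only when $S_2=\dots=S_{i-1}=0$. Its probability is then (9) multiplied by $2^{1-i}$. Likewise, $Y=1$ forces all the $S_j$ to be $0$. By induction, $q'_i(a_i,0)$ equals $q_i(a_i)$ times a constant that depends only on $i$, and $F_\ell(Q'_t)$ is a constant multiple of $F_\ell(Q_t)$.

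The weights $q'_i(a_i,1)$ are also positive at $\eta=0$, because the cells with $S_2=\dots=S_{i-1}=0$ contribute to them. Hence $F_\ell(Q'_t)$ is smooth in $(t,\eta)$ near $(0,0)$. Its logarithmic derivative tends to $\lambda(-2\lambda)^{\ell-1}$ as $\eta\to0$.

**Step 2: spacing.** Insert $k-r-\ell$ pairs $(A,B)$ of independent fair coins, at least one directly after each existing pair. Call the resulting distributions for $G_{k-r}$ again $Q'_t$. Adjusting for an inserted pair only removes it, so the output of ID is unchanged. Of any two consecutive $B$ variables, including $Y$, at least one is now independent of all other variables.

**Step 3: hiding.** Let $Q^\circ$ be the uniform distribution on the $K$ cells of $Q'_t$, and let $N\ge2K$. On $\mathbb Z_N\times\mathbb Z_N$, put $\pi(a,b)=D(a,b)=N^{-3}$ for $a\ne b$, and
$$D(a,a)=-\frac{N-1}{N^3},\qquad \pi(a,a)=\frac1N+D(a,a).$$
The table $D$ has zero row and column sums. The ratio $D/\pi$ is $1$ off the diagonal and lies in $[-1/N,0]$ on it. The constant $c$ of Lemma 11 is the average of this ratio over $a$. It does not depend on $b$, lies in $[0,1]$, and tends to $1$ as $N\to\infty$.

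Define $P_t$ by (10) with $Q=Q'_t$. Given the first $r$ pairs, $\mathbf V_r$ has distribution $Q^\circ+d(Q'_t-Q^\circ)$ for some $d\in[-1/N,1]$. In every cell, its value at $t=0$ is positive and at least $|d|Q'_0$. This is clear for $d\ge0$, and for $d<0$ the value is at least $1/K-1/N\ge1/N$. Therefore $P_t=(1+t\tilde s)P_0$ with $|\tilde s|\le1$.

**The three conditions.** Lemma 11 gives condition 1, and condition 2 for $i\le r$. The distribution $P_t^{(r)}$ is a mixture of $Q^\circ$ and $Q'_t$. In it, each $A$ variable is uniform given its predecessors, and the inserted variables are independent fair coins. Every further adjustment preserves both properties. By Step 2, each later $P_t^{(i)}$ satisfies (6), which proves condition 2.

The distribution $P_t$ is invariant under the flips of Step 1, under flipping an inserted $B$ variable, and under adding $1$ to both members of one of the first $r$ pairs. Relabelling the states of a summation variable does not change $F_k$. These symmetries therefore give condition 3.

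An expression of length $L$ as in the theorem must consequently agree with $F_k$ on all $P_t$. By Lemma 11,
$$F_k(P_t)=F_{k-r}\big(Q^\circ+c^r(Q'_t-Q^\circ)\big).$$
Apply Lemma 3, and let first $N\to\infty$, then $\eta\to0$, and then $\rho\to1$. This yields $2L\ge2^{\ell-1}$. ∎
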